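# Linear Parameter-Varying Subspace Identification: Fixed Windows and Exact Maximum Likelihood under Conditional Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for linear parameter-varying (LPV) systems neglect the state at the start of the past window, and their size grows exponentially with that window. We replace the neglected state by the result of a previous pass over the same data. For an observable affine innovation model with Gaussian noise, a finite-sample bound shows that this removes the truncation bias once the window is long enough relative to a computable excitation index. If the predictor is uniformly stable and the signals are conditionally exciting, with bounded power and sub-logarithmic peaks, a window independent of the sample size $N$ gives mean-square state error $O(N^{-1}\log^4N)$. Feedback and nonstationary, dependent scheduling are allowed. If the model is also minimal and of known order, then almost surely, for all large $N$, Newton's method started from this estimate converges to the global maximizer of the exact likelihood over any compact, uniformly stable model set with the true parameter in its interior. By contrast, on suitable scalar systems, the single-pass canonical correlation estimate has mean-square error at least $N^{-\alpha}$ for every admissible window, with $\alpha>0$ arbitrarily small.

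## 1 Introduction

*Subspace identification* (SID) is a standard route from measured data to *linear parameter-varying* (LPV) *state-space* (SS) models, with applications that include wind turbines and engines [1–3]. Its appeal is that it needs only linear regressions and a *singular value decomposition* (SVD).

Cox and Tóth [1] placed these methods in a common framework. Their main result [1, Thms. 1 and 3] states that *canonical correlation analysis* (CCA) gives a *maximum-likelihood* (ML) estimate of the state-sequence. The likelihood there belongs to a truncated, stacked regression whose columns are treated as independent. The result assumes that the state at the start of the past window is negligible and that the scheduling independent part of the model is observable.

In the time-invariant case, truncation is harmless because the window can grow with the sample size $N$, and efficient multi-step methods are available, e.g., [4]. In the LPV case, the number of regressors is exponential in the window, so the data can run out before the bias is small. The same obstacle is discussed for bilinear systems in [5].

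Correlation methods avoid truncation by restricting the experiment, essentially to white inputs and scheduling [6, 7]. For switched systems, [8] proves the rate $N^{-1/2}$ under i.i.d. switching, bounded i.i.d. inputs and noise, and a strengthened quadratic stability condition. Direct minimization of the prediction error is non-convex. A local search is initialized by a realization step in [6], without a proof that it reaches the global optimum. The bounds in [9] concern the global minimizer itself and give squared parameter error $O(N^{-1/2}\log N)$ for linear and bilinear systems with bounded data.

Our aim is to reach the ML state-sequence of the LPV-SS model itself. The contributions are:

i) A SID scheme that recycles its own state estimate, with a finite-sample bound for arbitrary causal signals (Theorem 1). The bound needs structural observability, a known signal bound, and a past window that is long enough relative to a computable excitation index. For a stable predictor and conditionally exciting signals of bounded power, this window does not depend on $N$.

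ii) A proof that, for minimal systems under these conditions and a mild bound on signal peaks, Newton steps from this estimate reach the exact ML estimate over compact stable model sets when $N$ is large (Theorem 2). One step attains the Cramér–Rao bound if the information matrix converges.

iii) Scalar systems on which the single-pass estimates of [1] have mean-square state error at least $N^{-\alpha}$, for any prescribed $\alpha\in(0,1]$, while ours has error $O_P(N^{-1})$ (Theorem 3).

To our knowledge, these are the first guarantees of this kind for LPV SID under feedback and dependent scheduling of unknown law. Conditional excitation excludes scheduling that is an exact function of the past. For such signals, only the data-dependent bound in i) applies.

Several ingredients have precedents. State estimates are fed back as pseudo-inputs of a time-invariant model in [10, 11]. Forward training [12] regresses future observations on an earlier predicted state, using independent trajectories. Our row-wise regressions follow [13]. We handle data reuse by a description-length argument as in [14], and use a small-ball condition in the spirit of [15]. The refinement combines the classical one-step estimator [16, Sec. 5.7] with data-driven local coordinates [17].

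We derive the data-equations first (Sec. 2) and then list the assumptions (Sec. 3). The estimators and their guarantees follow (Sec. 4), and an example separates them from single-pass schemes (Sec. 5).

## 2 The LPV data-equations

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\|a\|_N^2=\sum_{t=1}^N|a_t|^2$ for a signal $a$. The symbol $\tilde O$ hides powers of $\log N$.

### 2.1 The data-generating system

As in [1], consider the innovation form
$$
\begin{aligned}
x_{t+1}&=\mathcal A(p_t)x_t+\mathcal B(p_t)u_t+\mathcal K(p_t)\xi_t,\qquad x_1=0,\\
y_t&=\mathcal C(p_t)x_t+\mathcal D(p_t)u_t+\xi_t,
\end{aligned}\tag{1}
$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$ and $p_t\in\mathbb P$. Here $\mathcal A=\sum_{i=0}^{n_\psi}A_i\psi^{[i]}$, and likewise for the other matrices. The functions $\psi^{[0]}=1,\dots,\psi^{[n_\psi]}$, $n_\psi\ge1$, are known, bounded and linearly independent. The vector $\psi_t$ holds their values at $p_t$.

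With $z_t=[u_t;y_t]$, $\tilde{\mathcal A}=\mathcal A-\mathcal{KC}$ and $\tilde{\mathcal B}=[\mathcal B-\mathcal{KD}\ \ \mathcal K]$, the predictor is
$$
x_{t+1}=\tilde{\mathcal A}(p_t)x_t+\tilde{\mathcal B}(p_t)z_t,\qquad \hat y_t=\mathcal C(p_t)x_t+\mathcal D(p_t)u_t.\tag{2}
$$
Let the entries of $\mu:\mathbb P\to\mathbb R^r$ be a basis of the span of the products $\psi^{[i]}\psi^{[j]}$, scaled so that $|\mu|\le1$. Then $r\ge2$. Put $\mu_t=\mu(p_t)$, and let $\tilde A_i,\tilde B_i,\tilde C_i,\tilde D_i$ be the coefficients of $\tilde{\mathcal A},\tilde{\mathcal B},\mathcal C,\mathcal D$ in this basis.

### 2.2 The future data-equation

For a word $w=(w_0,\dots,w_j)$ over $\{1,\dots,r\}$, of length $|w|=j+1$, define
$$
O_w=\tilde C_{w_0}\tilde A_{w_1}\cdots\tilde A_{w_j},\qquad \mu_{t,w}=\mu_{t+j}^{[w_0]}\cdots\mu_t^{[w_j]}.
$$
Iterating (2) gives
$$
y_{t+j}=\sum_{|w|=j+1}\mu_{t,w}O_wx_t+H_j\zeta_t^j+\xi_{t+j}.\tag{3}
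$$
The vector $\zeta_t^j$ stacks $\mu_{t+j}\otimes u_{t+j}$ and $\mu_{t+j}\otimes\cdots\otimes\mu_{t+i}\otimes z_{t+i}$ for $0\le i<j$. The matrix $H_j$ consists of the sub-Markov parameters $\tilde D_i$ and $O_w\tilde B_i$ with $|w|\le j$.

For a future window $f\ge1$, the extended observability matrix $O$ stacks all $O_w$ with $|w|\le f$. It has $m=n_y(r+\dots+r^f)$ rows.

### 2.3 The past data-equation

Define the lifting of a signal $a$ by
$$
(\mathcal La)_1=0,\qquad(\mathcal La)_{t+1}=\mu_t\otimes[a_t;z_t].\tag{4}
$$
Note that $|(\mathcal La)_{t+1}|^2\le|a_t|^2+|z_t|^2$. Up to ordering, the regressor
$$
\varphi_t^j(a)=\big[(\mu_{t,w}a_t)_{|w|=j+1};\ \zeta_t^j\big]
$$
is $(\mathcal L^{j+1}a)_{t+j+1}$ without the entries $\mu_{t+j}\otimes y_{t+j}$.

Suppose that $O$ has full column rank. Fix a past window $h\ge1$ and let $v$ be any $\mathbb R^m$-valued signal. Running (2) for $h$ steps from the state $O^\dagger v_{t-h}$ gives a fixed linear function of $(\mathcal L^hv)_t$. Hence there is a matrix $W^\circ$, independent of $v$ and of the data, with
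$$
W^\circ(\mathcal L^hv)_t-Ox_t=O\tilde{\mathcal A}(p_{t-1})\cdots\tilde{\mathcal A}(p_{t-h})O^\dagger(v_{t-h}-Ox_{t-h})
$$
for $t>h$. The left side vanishes for $t\le h$. Therefore
$$
\|W^\circ\mathcal L^hv-Ox\|_N\le\beta_h\|v-Ox\|_N,\qquad
\beta_h=\sup_{q_1,\dots,q_h\in\mathbb P}\|O\tilde{\mathcal A}(q_1)\cdots\tilde{\mathcal A}(q_h)O^\dagger\|.\tag{5}
$$
The usual truncation is the choice $v=0$.

## 3 Parametric subspace identification setting

The data are $\{y_t,p_t,u_t\}_{t=1}^{N+f}$. Let $\theta$ collect the coefficients in (1), with true value $\theta_{\rm o}$. Let $S(\theta,T)$ be the parameter obtained by the state transformation $x\mapsto T^{-1}x$. Parameters related in this way are called *similar*. Each result states which of the following assumptions it uses.

- **A.1** (Causality) The signals are adapted to a filtration $(\mathcal F_t)$, and $\xi_t\sim\mathcal N(0,\Xi^2)$, $\Xi^2\succ0$, is independent of $\mathcal G_t=\sigma(\mathcal F_{t-1},p_t,u_t)$.
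- **A.2** (Observability) $\operatorname{rank}O=n$.
- **A.3** (Stability) There are $c_0$ and $\rho<1$ with $\|\tilde{\mathcal A}(q_1)\cdots\tilde{\mathcal A}(q_l)\|\le c_0\rho^l$ for all $l$ and all $q_i\in\mathbb P$.
- **A.4** (Reachability) No proper subspace contains the ranges of all $B_i,K_i$ and is invariant under all $A_i$.
- **A.5** (Conditional excitation) There are $\gamma_0,\sigma_0>0$ such that, almost surely, for all $t$, all vectors $b$ and all scalars $a$,
$$
\mathbb E\{\mu_t\mu_t^\top\mid\mathcal F_{t-1}\}\succeq\gamma_0I,\qquad
\Pr\{|b^\top z_t-a|\ge\sigma_0|b|\mid\mathcal F_{t-1},p_t\}\ge\tfrac12 .
$$
- **A.6** (Signal growth) Almost surely, $\max_{t\le N}|z_t|=o(\log N)$ and $\limsup N^{-1}\|z\|_N^2<Z^2$ for a constant $Z\ge\sigma_0$.

The first part of A.5 holds, for example, if $\mathbb P$ is finite and each mode has conditional probability bounded away from zero, however it depends on the past. The second part holds if $u_t$ is any causal feedback plus an independent white Gaussian dither with nonsingular covariance. The dither need not be measured.

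Every structurally observable system satisfies A.2 with $f=n$. Indeed, the kernels of $O$ decrease with $f$ and stabilize by $f=n$. On the limit, $\mathcal C$ vanishes, so $\tilde{\mathcal A}=\mathcal A$ there. The limit is thus an $\mathcal A$-invariant subspace on which $\mathcal C$ vanishes, and it must be zero. Dually, A.4 implies full row rank of the matrix $\Gamma$ with blocks $\tilde A_{i_1}\cdots\tilde A_{i_j}\tilde B_i$, $0\le j<n$.

## 4 Subspace identification with a recycled state

### 4.1 Main concept

By (5), lifting an estimate of $Ox$ gives regressors that represent $Ox$ with an error multiplied by at most $\beta_h$. We use (3) to estimate this representation. The result again has dimension $m$, so the step can be repeated without enlarging the regression.

Choose a radius $R$, a ridge parameter $\lambda$ and a number of passes $\kappa$. Set $v^0=0$. For $k=0,\dots,\kappa-1$:

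1. Put $s=\mathcal L^hv^k$ and $\varphi^j_t=\varphi_t^j(s)$. For $0\le j<f$, compute
$$
G_j=\lambda I+\sum_{t=1}^N\varphi_t^j\varphi_t^{j\top},\qquad \hat M_j=\sum_{t=1}^Ny_{t+j}\varphi_t^{j\top}G_j^{-1}.\tag{6}
$$
2. Stack the blocks of the $\hat M_j$ that multiply $\mu_{t,w}s_t$, in the order used for $O$, to get $\hat W_k$. Round each entry to the nearest multiple of $1/N$ to get $W_k$.
3. Let $v_t^{k+1}$ be the projection of $W_ks_t$ onto the ball of radius $R$ about the origin.

Finally, let the columns of $V_n$ be the $n$ leading right singular vectors of $[v_1^\kappa\cdots v_N^\kappa]$, and set $[\hat x_1\cdots\hat x_N]=\sqrt N\,V_n^\top$. As in [1], this estimate satisfies $N^{-1}\sum_t\hat x_t\hat x_t^\top=I$.

The *excitation index* $\gamma$ is the largest number in $(0,1]$ such that, in every pass and for every $j$,
$$
G_j\succeq\gamma\operatorname{diag}\Big(I\otimes\sum_{t=1}^Ns_ts_t^\top,\ 0\Big).\tag{7}
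$$
It can be computed from the data by generalized eigenvalue problems.

### 4.2 Realization based estimation

Let $d$ be the dimension of $\mathcal L^{h+f}v^k$, which is the same in all passes, and put $\vartheta^2=|W^\circ|^2+\sum_{j<f}|H_j|^2$.

**Theorem 1 (State estimation with fixed windows).** *Assume A.1 and A.2. Let $N\ge\max\{3,n\}$, $\delta\in(0,1)$ and $R^2\ge\operatorname{tr}\Xi^2$, and take*
$$
\kappa=\lceil\log_2N\rceil,\qquad\Lambda=6n_yd\kappa\log(N/\delta),\qquad\lambda=(h+f+1)R^2\Lambda.\tag{8}
$$
*Let $\mathcal E$ be the event that $|z_t|\le R$ and $|Ox_t|\le R$ for all $t\le N+f$. Outside an event of probability at most $\delta$, the following hold on $\mathcal E$.*

*(i) If $\beta_h\le\sqrt\gamma/4$, then*
$$
\min_T\frac1N\|x-T\hat x\|_N^2\le\frac{16(\vartheta+4)^2\|O^\dagger\|^2\lambda}{\gamma N}.\tag{9}
$$

*(ii) If A.5 holds, $R,Z\ge\sigma_0$ and $\|z\|_{N+f}^2\le NZ^2$, then*
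$$
\gamma\ge\gamma_1^f,\qquad\gamma_1=\Big(\frac{\sigma_0\gamma_0}{5Z}\Big)^2.\tag{10}
$$

**Proof.** The proof is given in Appendix A. ∎

The condition $\beta_h\le\sqrt\gamma/4$ replaces the assumption in [1] that the initial state can be neglected, and (9) contains no truncation term. Under A.3 and the hypotheses of (ii), it suffices that
$$
h\ge\frac{\log\big(4c_0\|O\|\|O^\dagger\|\gamma_1^{-f/2}\big)}{\log(1/\rho)}.\tag{11}
$$
This window depends neither on $N$ nor on a lower bound for the Hankel singular values.

Under A.6, we can take $R=\log N$ and $\delta=N^{-2}$. For fixed windows, the error in (9) is then $O(N^{-1}\log^4N)$ and the cost is $O(N\log N)$ arithmetic operations.

**Remark.** If the innovations are available, as the open-loop data matrices of [1] presuppose, the same proof applies with $z_t=[u_t;\xi_t]$ and with $(\mathcal A,[\mathcal B\ \mathcal K])$ in place of $(\tilde{\mathcal A},\tilde{\mathcal B})$. One only adds $|y_t|\le R$ to $\mathcal E$.

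### 4.3 Maximum-likelihood estimation

Let $x_t(\theta)$ and $\hat y_t(\theta)$ be generated by (2) with parameter $\theta$ and $x_1(\theta)=0$. As usual, the mechanism that produces $(p_t,u_t)$ from the past is not parameterized by $\theta$. After optimizing over the noise covariance, the exact negative log-likelihood is, up to an additive constant, $N/2$ times
$$
V_N(\theta)=\log\det\Sigma_N(\theta),\qquad\Sigma_N(\theta)=\frac1N\sum_{t=1}^N(y_t-\hat y_t(\theta))(y_t-\hat y_t(\theta))^\top.
$$
The state is a function of $\theta$ and the data. Its ML estimate is therefore $x(\theta^\star)$, where $\theta^\star$ minimizes $V_N$. The normalized information matrix is
$$
F_N=\frac1N\sum_{t=1}^N\nabla\hat y_t(\theta_{\rm o})^\top\Xi^{-2}\nabla\hat y_t(\theta_{\rm o}).
$$

We obtain $\theta^0$ from $\hat x$ by the two regressions used in [1]. First regress $y_t$ on $\psi_t\otimes[\hat x_t;u_t]$, with residual $\hat\xi_t$. Then regress $\hat x_{t+1}$ on $\psi_t\otimes[\hat x_t;u_t;\hat\xi_t]$.

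Let $\mathcal T(\theta)$ be the tangent space at $\theta$ of its similarity class, and let the columns of $P$ be a basis of $\mathcal T(\theta^0)^\perp$. Iterate
$$
\theta^{i+1}=\theta^i-P\big(P^\top\nabla^2V_N(\theta^i)P\big)^{-1}P^\top\nabla V_N(\theta^i).\tag{12}
$$

**Theorem 2 (Exact ML estimation).** *Assume A.1–A.6, with $n$ known and $f$ fixed. Use (8) with $R=\log N$ and $\delta=N^{-2}$. Let $h$ either be fixed and satisfy (11), or equal $\lceil\log\log N\rceil$. Let $\Theta$ be any compact set with $\theta_{\rm o}$ in its interior on which A.3 holds uniformly. Then the following hold after a change of state basis that depends on the data and is common to all iterates.*

*(i) Almost surely, for all large $N$, the iteration (12) is well defined and converges to a global minimizer $\theta^\star$ of $V_N$ on $\Theta$. Every other minimizer is similar to $\theta^\star$. Moreover, for some $\eta_N=\tilde O(N^{-1/2})$ and all $i\ge0$,*
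$$
|\theta^i-\theta^\star|+\max_{t\le N}|x_t(\theta^i)-x_t(\theta^\star)|\le\eta_N^{2^i}.
$$

*(ii) $|\theta^1-\theta_{\rm o}|=O_P(N^{-1/2})$ and $N^{-1}\|x(\theta^1)-x\|_N^2=O_P(N^{-1})$.*

*(iii) If $F_N$ converges in probability to a constant matrix $F$, then $\sqrt N(\theta^1-\theta_{\rm o})$ converges in law to $\mathcal N(0,F^\dagger)$. This covariance is the Cramér–Rao bound for the local parameterization $\theta_{\rm o}+\mathcal T(\theta_{\rm o})^\perp$.*

**Proof.** The proof is given in Appendix B. ∎

The algorithm does not use $\Theta$. With $f=n$ and $h=\lceil\log\log N\rceil$, it uses none of the constants in the assumptions, and computing $\theta^1$ takes $\tilde O(N)$ arithmetic operations.

## 5 Analytical example

### 5.1 Identification setting

For $\rho\in(0,1)$, consider
$$
x_{t+1}=\rho p_tx_t+u_t,\qquad y_t=x_t+\xi_t,\tag{13}
$$
with $\psi_t=[1;p_t]$. All $p_t,u_t,\xi_t$ are independent, $u_t$ and $\xi_t$ are standard Gaussian, and $p_t\in\{0,1\}$ equals one with probability $\rho$. Assumptions A.1–A.6 hold with $f=1$ and $\mu_t=[p_t;1-p_t]$. The experiment is open-loop, and the scheduling independent part of (13) is observable.

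All estimates in [1, Thms. 1–4] lie in the row space of a past data matrix, whatever the future window and the weightings. The rows of that matrix are products of scheduling functions at times $t-1,\dots,t-j$ with $u_{t-j}$ or $\xi_{t-j}$, for $j\le h$. In the closed-loop form, $y$ replaces $\xi$. There are at least $2^h$ distinct rows, so the full row rank required in [1] forces $h\le\log_2N$.

### 5.2 Analysis of single-pass estimates

**Theorem 3 (Cost of truncation).** *Let $\alpha\in(0,1]$ and take $\rho=2^{-\alpha/4}$ in (13). With probability tending to one, every sequence $\check x$ in the row space of either past data matrix, with any $h\le\log_2N$, satisfies*
$$
N^{-1}\|x-\check x\|_N^2\ge N^{-\alpha}.
$$

**Proof.** The row spaces are nested, so take $h=\lfloor\log_2N\rfloor$. Take $\lfloor(N-1)/(h+1)\rfloor$ disjoint blocks $\{\tau,\dots,\tau+h\}$ in $\{1,\dots,N-1\}$. Call a block good if $p_\tau=0$ and $p_{\tau+1}=\dots=p_{\tau+h}=1$. The number $M$ of good blocks is binomial with success probability $(1-\rho)\rho^h$, and $\rho^h\ge N^{-\alpha/4}$. Hence $M\ge cN\rho^h/h$ with probability tending to one, for some $c>0$.

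Condition on $p$. For a good block and $t=\tau+h+1$,
$$
x_t=\rho^hu_\tau+\sum_{i=1}^h\rho^{h-i}u_{\tau+i}.
$$
The value $\check x_t$ is a linear function, common to all good blocks, of the $2h$ variables $(u_{\tau+i},\xi_{\tau+i})_{i=1}^h$, or of $(u_{\tau+i},y_{\tau+i})_{i=1}^h$. Together with $x_t$, these variables form centered Gaussian vectors that are i.i.d. across good blocks.

The conditional variance of $x_t$ given the $2h$ variables is $\rho^{2h}$ in the first case. In the second case, the outputs reveal only $\rho^{i-1}u_\tau+\xi_{\tau+i}$, so it is
$$
\frac{\rho^{2h}}{1+\sum_{i=0}^{h-1}\rho^{2i}}\ge\tfrac12(1-\rho^2)\rho^{2h}.
$$
The smallest residual sum of squares over the good blocks is this variance times a $\chi^2_{M-2h}$ variable. With probability tending to one, it is therefore at least $c'N\rho^{3h}/h\ge c'N^{1-3\alpha/4}/\log_2N$. For large $N$, this exceeds $N^{1-\alpha}$. ∎

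For $\alpha<1$, the single-pass CCA state thus has a polynomially worse rate than the ML state, whose mean-square error is $O_P(N^{-1})$ by Theorem 2. Regularized variants with $h>\log_2N$ are outside the scope of Theorem 3.

## 6 Conclusion

Recycling the state estimate separates the accuracy of LPV SID from the length of the past window. For observable systems with a stable predictor, under conditional excitation and mild growth conditions, fixed windows give the parametric rate up to logarithms. For minimal systems and large $N$, Newton steps then give the exact ML state-sequence over compact stable model sets.

Two limitations remain. The regression size guaranteed by (11) is exponential in $f$ and in $1/(1-\rho)$, and the sample size from which Theorem 2(i) applies is not explicit.

## References

[1] P. B. Cox and R. Tóth, "Linear parameter-varying subspace identification: A unified framework," *Automatica*, 2021; arXiv:2008.03347.

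[2] V. Verdult and M. Verhaegen, "Subspace identification of multivariable linear parameter-varying systems," *Automatica*, 2002.

[3] J.-W. van Wingerden and M. Verhaegen, "Subspace identification of bilinear and LPV systems for open- and closed-loop data," *Automatica*, 2009.

[4] J. He et al., "Bridging the prediction error method and subspace identification: A weighted null space fitting method," arXiv:2510.02529.

[5] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel and S. Dean, "Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems," arXiv:2609.22338.

[6] P. B. Cox, R. Tóth and M. Petreczky, "Towards efficient maximum likelihood estimation of LPV-SS models," *Automatica*, 2018.

[7] M. Mejari and M. Petreczky, "Realization and identification algorithm for stochastic LPV state-space models with exogenous inputs," arXiv:1905.10113.

[8] D. Rácz, M. Petreczky and B. Daróczy, "A finite-sample bound for identifying partially observed linear switched systems from a single trajectory," arXiv:2503.13766.

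[9] M. Petreczky, J. Leth, E. Lukács and B. Daróczy, "From PAC bounds on the generalization error to PAC bounds on the parameter estimation error," arXiv:2611.09767.

[10] P. Lopes dos Santos, J. A. Ramos and J. L. Martins de Carvalho, "Identification of linear parameter varying systems using an iterative deterministic-stochastic subspace approach," *Proc. European Control Conference*, 2007.

[11] W. E. Larimore, P. B. Cox and R. Tóth, "CVA identification of nonlinear systems with LPV state-space models of affine dependence," *Proc. American Control Conference*, 2015.

[12] W. Sun, A. Venkatraman, B. Boots and J. A. Bagnell, "Learning to filter with predictive state inference machines," *Proc. ICML*, 2016.

[13] S. J. Qin, W. Lin and L. Ljung, "A novel subspace identification approach with enforced causal models," *Automatica*, 2005.

[14] C. Dwork et al., "Generalization in adaptive data analysis and holdout reuse," *Proc. NIPS*, 2015.

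[15] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *Proc. COLT*, 2018.

[16] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[17] T. McKelvey, A. Helmersson and T. Ribarits, "Data driven local coordinates for multivariable linear systems and their application to system identification," *Automatica*, 2004.

[18] M. Petreczky, R. Tóth and G. Mercère, "Realization theory for LPV state-space representations with affine dependence," arXiv:1601.02777.

[19] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Proc. NIPS*, 2011.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.

## A Proof of Theorem 1

We use Lemmas 4 and 5 from Appendix C. Call a signal $a$ *predictable* if each $a_t$ is $\mathcal F_{t-1}$-measurable. Put $B=(h+f+1)R^2$, so that $\lambda=B\Lambda$. On $\mathcal E$, we have $|s_t|^2\le(h+1)R^2$ and $|\varphi_t^j|^2\le B$ in every pass.

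**Step 1: Reuse of the data.** Let $d_s$ be the dimension of $s_t$. Since $m\le2n_yr^f$ and $r^fd_s\le d$, we have $md_s\le2n_yd$.

Every matrix $\Phi$ satisfies $\|\Phi^\top(\Phi\Phi^\top+\lambda I)^{-1}\|\le1/(2\sqrt\lambda)$. As $\lambda\ge R^2$, this gives $|\hat M_j|\le\sqrt N/2$ on $\mathcal E$. Each entry of $W_k$ then belongs to a deterministic set of at most $N^{3/2}+2\le N^2$ values.

Every deterministic sequence of fewer than $\kappa$ such matrices defines a predictable signal $s$, through (4) and the projections in the algorithm. There are at most
$$
N^{2md_s\kappa}\le N^{4n_yd\kappa}
$$
of these candidates. On $\mathcal E$, they include the signal $s$ of every pass.

For each candidate, apply Lemma 4 with $\tau=\Lambda$ to all $f$ regressions and all $n_y$ outputs. If A.5 holds and $R\ge\sigma_0$, also apply Lemma 5 with $a=s$, $l=f$ and $\tau=\Lambda$. Since $f\le d$, the total failure probability is at most
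$$
N^{4n_yd\kappa}f(n_y+2d)e^{-\Lambda}\le\delta\,\frac{3n_yd^2}{9^{n_yd}}\le\delta .
$$
From now on, work on $\mathcal E$ outside this failure event.

Statement (ii) follows from Lemma 5 by passing to principal submatrices. Furthermore, $\log\det(G_j/\lambda)\le d\log(1+N)\le\Lambda$, so Lemma 4 gives, in every pass,
$$
\sum_{j<f}\Big|\sum_{t=1}^N\xi_{t+j}\varphi_t^{j\top}G_j^{-1/2}\Big|^2\le3f\Lambda\operatorname{tr}\Xi^2\le3\lambda.\tag{14}
$$

**Step 2: One pass.** Put $\varepsilon_k=\|v^k-Ox\|_N$ and $e=Ox-W^\circ s$. By (5), $\|e\|_N\le\beta_h\varepsilon_k$.

Let $W^\circ_w$ and $e_{t,w}$ be the blocks indexed by $w$, and put $M_j^\circ=[(W_w^\circ)_{|w|=j+1}\ \ H_j]$. Then (3) reads
$$
y_{t+j}=M_j^\circ\varphi_t^j+b_t^j+\xi_{t+j},\qquad b_t^j=\sum_{|w|=j+1}\mu_{t,w}e_{t,w}.
$$
Because $\sum_{|w|=j+1}\mu_{t,w}^2\le1$, the Cauchy–Schwarz inequality gives $\sum_j\|b^j\|_N^2\le\|e\|_N^2$. From (6),
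$$
(\hat M_j-M_j^\circ)G_j^{1/2}=\Big(\sum_t(b_t^j+\xi_{t+j})\varphi_t^{j\top}-\lambda M_j^\circ\Big)G_j^{-1/2}.
$$
The term containing $b^j$ has norm at most $\|b^j\|_N$, and the last term has norm at most $\sqrt\lambda\,|M_j^\circ|$. Combining (7), (14) and Minkowski's inequality,
$$
\sqrt\gamma\,\|(\hat W_k-W^\circ)s\|_N\le\Big(\sum_j|(\hat M_j-M_j^\circ)G_j^{1/2}|^2\Big)^{1/2}\le\|e\|_N+(\sqrt3+\vartheta)\sqrt\lambda .
$$
Rounding adds $\|(W_k-\hat W_k)s\|_N\le\sqrt{md_sB/N}\le\sqrt\lambda$. The projection does not increase the distance to $Ox_t$, which lies in the ball. Using $\gamma\le1$ and $\beta_h\le\sqrt\gamma/4$, we obtain
$$
\varepsilon_{k+1}\le(1+\gamma^{-1/2})\beta_h\varepsilon_k+(\vartheta+3)\sqrt{\lambda/\gamma}\le\tfrac12\varepsilon_k+(\vartheta+3)\sqrt{\lambda/\gamma}.
$$
Since $2^{-\kappa}\varepsilon_0\le R\le\sqrt\lambda$, it follows that $\varepsilon_\kappa\le2(\vartheta+4)\sqrt{\lambda/\gamma}$.

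**Step 3: The SVD.** The matrix $[Ox_1\cdots Ox_N]$ has rank at most $n$. Hence the rank-$n$ truncated SVD $\bar v$ of $v^\kappa$ satisfies $\|\bar v-v^\kappa\|_N\le\varepsilon_\kappa$, and so $\|\bar v-Ox\|_N\le2\varepsilon_\kappa$. By construction, $O^\dagger\bar v=T\hat x$ for some $T$. Therefore $\|x-T\hat x\|_N\le2\|O^\dagger\|\varepsilon_\kappa$, which is (9). ∎

## B Proof of Theorem 2

Unless marked $O_P$, all estimates hold almost surely for large $N$. The positive constants $c,C$ do not depend on $N$.

**Step 1: Uniform bounds.** Each derivative of $x_t(\theta)$ obeys the stable recursion (2), driven by $z$ and by lower derivatives. The same is true of difference quotients between two points of $\Theta$. Thus $x(\theta)$, $\hat y(\theta)$, their derivatives up to order three, and their difference quotients are bounded by the convolution of $|z|$ with a fixed summable sequence. By A.6, they have $\|\cdot\|_N$-norm $O(\sqrt N)$ and peak value $o(\log N)$, uniformly on $\Theta$.

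Take $\tau$ to be a large multiple of $\log N$ in Lemmas 4 and 5, with $\lambda=1$ in Lemma 4 and $B=\log^2N$, $\lambda=B\tau$ in Lemma 5. The Borel–Cantelli lemma gives two facts. They hold uniformly over polynomially many signals $a$ of fixed dimension that are specified in advance and obey the bounds just stated.

- **(M)** If $a_t$ is $\mathcal G_t$-measurable, then $\sum_{t\le N}a_t\xi_t^\top=\tilde O(\sqrt N)$.
- **(E)** If $a$ is predictable and $l$ is fixed, then every matrix $\Omega$ satisfies $\|\Omega\mathcal L^la\|_N^2\ge cN|\Omega_z|^2-\tilde O(1)|\Omega|^2$. Here $\Omega_z$ is the part of $\Omega$ that acts on the entries not involving $a$.

For (E), Lemma 5 is used with $N-l$ in place of $N$.

Put $\Delta(\theta)=\hat y(\theta_{\rm o})-\hat y(\theta)$. Apply (M) on a $1/N$-net of $\Theta$ and extend by the Lipschitz bound. Uniformly on $\Theta$,
$$
\Sigma_N(\theta)=\Xi^2+\frac1N\sum_{t\le N}\Delta_t(\theta)\Delta_t(\theta)^\top+\tilde O(N^{-1/2}).\tag{15}
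$$
In particular, $\Sigma_N\succeq\Xi^2/2$. By the Cauchy–Schwarz inequality, the first three derivatives of $V_N$ are then bounded on $\Theta$. Differentiating $\log\det\Sigma_N$ and applying (M) gives
$$
\nabla V_N(\theta_{\rm o})=-\frac2N U_N+\tilde O(N^{-1}),\qquad\nabla^2V_N(\theta_{\rm o})=2F_N+o(1),\tag{16}
$$
where $U_N=\sum_{t\le N}\nabla\hat y_t(\theta_{\rm o})^\top\Xi^{-2}\xi_t=\tilde O(\sqrt N)$.

**Step 2: The initial estimate.** For either choice of $h$, both $d$ and $\vartheta$ are $\tilde O(1)$, and (11) holds for large $N$. By A.3 and A.6, the signal bounds required in Theorem 1 also hold eventually. Theorem 1 and the Borel–Cantelli lemma give matrices $T_N$ with $\|x-T_N\hat x\|_N=\tilde O(1)$.

Iterating (2) shows that $x=\Omega\mathcal L^nx$ with $\Omega_z=\Gamma$. Since $\Gamma$ has full row rank, (E) applied to the row vectors $b^\top\Omega$ gives the lower bound in
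$$
cNI\preceq\sum_{t\le N}x_tx_t^\top\preceq CNI .
$$
The upper bound comes from Step 1. As $\sum_t\hat x_t\hat x_t^\top=NI$, both $T_N$ and $T_N^{-1}$ are bounded. The two regressions are equivariant under a change of state basis, so we pass to the basis in which $\|\hat x-x\|_N=\tilde O(1)$.

By Lemma 5 with $l=1$, the Gram matrix of $\mu_t\otimes[x_t;z_t]$ is at least $cNI$. The substitution $\xi=y-\mathcal Cx-\mathcal Du$ maps linear forms in $\psi\otimes[x;u;\xi]$ to linear forms in $\mu\otimes[x;z]$. This linear map is injective, because the substitution is invertible at each $p$ and the $\psi^{[i]}$ are independent. Hence the Gram matrix of $\psi_t\otimes[x_t;u_t;\xi_t]$ is also at least $cNI$.

In the first regression, the regressors differ from the true ones by $\tilde O(1)$ in norm. By (M), the coefficient error is $\tilde O(N^{-1/2})$, and so $\|\hat\xi-\xi\|_N=\tilde O(1)$. The second regression is an exact linear relation whose two sides are perturbed by $\tilde O(1)$. Thus
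$$
\theta^0-\theta_{\rm o}=\tilde O(N^{-1/2}).\tag{17}
$$

**Step 3: Smooth realization.** We use the Ho–Kalman construction, cf. [18]. Put $H(\theta)=H_{2n}(\theta)$, and let $O_n(\theta)$ be the observability matrix with window $n$. Define
$$
T(\theta)=\Gamma(\theta)\Gamma(\theta_{\rm o})^\dagger,\qquad Q(\theta)=O_n(\theta)T(\theta).
$$
The matrix $Q(\theta)$ is a linear function of $H(\theta)$, and $Q(\theta_{\rm o})=O_n(\theta_{\rm o})$ has full column rank. Whenever $H(\theta)$ is near $H(\theta_{\rm o})$, the matrix $T$ is therefore invertible and $Q^\dagger O_n=T^{-1}$. Consequently,
$$
T^{-1}\tilde A_iT=Q^\dagger(O_n\tilde A_i\Gamma)\Gamma(\theta_{\rm o})^\dagger,\quad T^{-1}\tilde B_i=Q^\dagger(O_n\tilde B_i),\quad\tilde C_iT=(\tilde C_i\Gamma)\Gamma(\theta_{\rm o})^\dagger .
$$
The products in parentheses, and the $\tilde D_i$, consist of entries of $H(\theta)$. The coefficients of (1) are polynomial functions of those of (2). Hence there is a smooth map $\mathfrak r$, defined near $H(\theta_{\rm o})$, with
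$$
S(\theta,T(\theta))=\mathfrak r(H(\theta)),\qquad\mathfrak r(H(\theta_{\rm o}))=\theta_{\rm o}.\tag{18}
$$
Let $J=\nabla H(\theta_{\rm o})$. Differentiating (18) at $\theta_{\rm o}$ in a direction $e$ shows that $\nabla\mathfrak r\,Je\in e+\mathcal T(\theta_{\rm o})$. Thus
$$
\operatorname{dist}(e,\mathcal T(\theta_{\rm o}))\le C|Je|.\tag{19}
$$

**Step 4: Identifiability from the data.** For every $\theta$, the prediction $\hat y_{t+2n}(\theta)$ is given by (3) without the noise term, with $x(\theta)$ and the matrices of $\theta$. So $\Delta_t(\theta)$ is a linear function of $(\mathcal L^{2n+1}[x(\theta);x])_{t+1}$. Its coefficients are bounded, and those acting on $\zeta^{2n}$ form $H(\theta_{\rm o})-H(\theta)$. Applying (E) on the net and extending to $\Theta$,
$$
c\,|H(\theta)-H(\theta_{\rm o})|^2\le N^{-1}\|\Delta(\theta)\|_N^2+o(1).
$$
If $V_N(\theta)\le V_N(\theta_{\rm o})$, then (15) forces $N^{-1}\|\Delta(\theta)\|_N^2=o(1)$. This follows from $\det(\Sigma+Y)\ge(1+\operatorname{tr}\Sigma^{-1}Y)\det\Sigma$ for $\Sigma\succ0$ and $Y\succeq0$. By (18), every minimizer of $V_N$ on $\Theta$ is therefore similar to a point $\theta_{\rm o}+o(1)$. Minimizers exist by compactness.

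Next, differentiate the same expression for $\hat y$ at $\theta_{\rm o}$ in a direction $e$, and apply (E) with $a=[x;\operatorname{vec}\nabla x(\theta_{\rm o})]$. The coefficient of $\zeta^{2n}$ is now $Je$. With (19), this gives
$$
e^\top F_Ne\ge c\operatorname{dist}(e,\mathcal T(\theta_{\rm o}))^2-o(1)|e|^2.\tag{20}
$$

**Step 5: Newton's method.** The change of basis in Step 2 acts linearly on $\theta$, has bounded condition number, and preserves $V_N$ and the similarity classes. It turns (12) into Newton's method on an affine space $\theta^0+E$. Here $E$ is a complement of $\mathcal T(\theta^0)$, at an angle bounded away from zero.

The derivative of $T\mapsto S(\theta_{\rm o},T)$ at $I$ is injective, since any $X$ in its kernel satisfies $OX=0$. Thus $\mathcal T(\theta)$ has dimension $n^2$ and is continuous near $\theta_{\rm o}$. By (17), the angle between $E$ and $\mathcal T(\theta_{\rm o})$ is also bounded away from zero.

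By (16), (20) and the bound on third derivatives, $V_N$ is uniformly strongly convex on a ball $\mathcal U\subset\Theta$ of fixed radius about $\theta^0$ in $\theta^0+E$. Its gradient at $\theta^0$ is $\tilde O(N^{-1/2})$. So it has a unique minimizer $\theta^\star$ on $\mathcal U$, with $\theta^\star-\theta^0=\tilde O(N^{-1/2})$. Taylor's formula shows that the iterates stay in $\mathcal U$ and satisfy
$$
|\theta^{i+1}-\theta^\star|\le C|\theta^i-\theta^\star|^2 .
$$
Together with the peak bound of Step 1, this gives the estimate in (i).

It remains to show that $\theta^\star$ is a global minimizer. The map $(e,T)\mapsto S(\theta^0+e,T)$, $e\in E$, has a uniformly invertible derivative at $(0,I)$ and bounded second derivatives nearby. By the inverse function theorem, every point $\theta_{\rm o}+o(1)$ is similar to a point of $\mathcal U$. By Step 4, so is every minimizer on $\Theta$. That point of $\mathcal U$ minimizes $V_N$ on $\mathcal U$ and hence equals $\theta^\star$. This proves (i).

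**Step 6: Efficiency.** Let the columns of $P_{\rm o}$ be an orthonormal basis of $\mathcal T(\theta_{\rm o})^\perp$. By the inverse function theorem, a further change of basis $I+o(1)$ gives $\theta^\star=\theta_{\rm o}+P_{\rm o}e_N$ with $e_N=\tilde O(N^{-1/2})$. The bounds in (i) are preserved.

The gradient of $V_N$ vanishes at this interior minimizer, so (16) yields
$$
\big(P_{\rm o}^\top F_NP_{\rm o}+o(1)\big)\sqrt N\,e_N=N^{-1/2}P_{\rm o}^\top U_N+o(1).
$$
By (20), the matrix on the left has a bounded inverse. The martingale $U_N$ has predictable covariation $NF_N=O(N)$, so $U_N=O_P(\sqrt N)$. Since $\theta^1-\theta^\star=\tilde O(N^{-1})$, statement (ii) follows, with Step 1 giving the bound for the state.

The increments of $U_N$ are conditionally Gaussian with covariance $o(\log^2N)$, so the conditional Lindeberg condition holds. If $F_N\to F$, the martingale central limit theorem shows that $N^{-1/2}U_N$ converges in law to $\mathcal N(0,F)$. Finally, $\ker F=\mathcal T(\theta_{\rm o})$, by (20) and the invariance of $\hat y$ under similarity. Hence $P_{\rm o}(P_{\rm o}^\top FP_{\rm o})^{-1}P_{\rm o}^\top=F^\dagger$, which proves (iii). ∎

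## C Auxiliary lemmas

**Lemma 4 (Self-normalized bound).** *Assume A.1. Let $\varphi_t$ be $\mathcal G_t$-measurable, and let $\eta_t$ be a fixed component of $\xi_t$, with variance $\sigma^2$. Fix $\lambda,\tau>0$ and a finite time interval, and put $G=\lambda I+\sum_t\varphi_t\varphi_t^\top$. With probability at least $1-e^{-\tau}$,*
$$
\Big|G^{-1/2}\sum_t\varphi_t\eta_t\Big|^2\le\sigma^2\big(2\tau+\log\det(G/\lambda)\big).
$$

**Proof.** This is a special case of [19, Thm. 1]. ∎

**Lemma 5 (Excitation of lifted signals).** *Assume A.5. Let $a$ be predictable, let $D$ be the dimension of $\mathcal L^la$, and fix $B\ge\sigma_0^2$, $\tau>0$ and $\lambda\ge B\tau$. Outside an event of probability at most $2lDe^{-\tau}$, the following holds. If $Z\ge\sigma_0$,*
$$
\|z\|_{N+l}^2\le NZ^2\qquad\text{and}\qquad\max_{t\le N}|a_t|^2+l\max_{t\le N+l}|z_t|^2\le B,
$$
*then for $1\le i\le l$, with $\gamma_1$ as in (10) and the entries involving $a$ listed first,*
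$$
G^{(i)}:=\lambda I+\sum_{t=1}^N(\mathcal L^ia)_{t+i}(\mathcal L^ia)_{t+i}^\top\succeq\gamma_1^i\operatorname{diag}\Big(I\otimes\sum_{t=1}^Na_ta_t^\top,\ NZ^2I\Big).
$$

**Proof.** We first derive a standard matrix Chernoff bound. Let $0\preceq X_t\preceq BI$ be adapted matrices of size at most $D$, and put $\bar X_t=\mathbb E\{X_t\mid\mathcal F_{t-1}\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$ and $\log x\le x-1$,
$$
\log\mathbb E\{e^{-X_t/B}\mid\mathcal F_{t-1}\}\preceq-\bar X_t/(2B).
$$
For symmetric matrices, with $Y_0$ fixed and $Y$ random, $\mathbb E\operatorname{tr}e^{Y_0+Y}\le\operatorname{tr}e^{Y_0+\log\mathbb Ee^Y}$ [20, Cor. 3.3]. Hence $\operatorname{tr}\exp\big(B^{-1}\sum_t(\bar X_t/2-X_t)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-De^{-\tau}$,
$$
\sum_tX_t+\lambda I\succeq\tfrac12\sum_t\bar X_t.\tag{21}
$$

Now take $i=1$ and $\phi_t=\mu_t\otimes[a_t;z_t]$. Write a linear form as
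$$
\omega^\top\phi_t=\mu_t^\top\Omega_aa_t+\mu_t^\top\Omega_zz_t,
$$
and put $Q=\omega^\top G^{(1)}\omega$. We apply (21) twice.

First let $X_t=\phi_t\phi_t^\top$ if $|\phi_t|^2\le B$, and $X_t=BI$ otherwise. Then $\omega^\top X_t\omega\ge\min\{(\omega^\top\phi_t)^2,B|\omega|^2\}$. Condition on $(\mathcal F_{t-1},p_t)$ and use A.5 with $b=\Omega_z^\top\mu_t$, noting that $\sigma_0^2|b|^2\le B|\omega|^2$. Averaging over $p_t$ gives $\omega^\top\bar X_t\omega\ge\sigma_0^2\gamma_0|\Omega_z|^2/2$. Under the hypotheses of the lemma, $X_t=\phi_t\phi_t^\top$ for all $t\le N$, so (21) yields
$$
N|\Omega_z|^2\le\frac{4Q}{\sigma_0^2\gamma_0}.\tag{22}
$$

Next let $X_t=(\mu_t\otimes a_t)(\mu_t\otimes a_t)^\top\mathbf 1\{|a_t|^2\le B\}$. By A.5, (21) and $\gamma_0\le1$,
$$
\frac{\gamma_0}2\big(\|\Omega_aa\|_N^2+\lambda|\Omega_a|^2\big)\le\sum_t(\mu_t^\top\Omega_aa_t)^2+2\lambda|\Omega_a|^2\le2Q+2NZ^2|\Omega_z|^2 .
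$$
Combining this with (22) and $Z\ge\sigma_0$,
$$
\|\Omega_aa\|_N^2+\lambda|\Omega_a|^2+NZ^2|\Omega_z|^2\le\frac{24Z^2}{\sigma_0^2\gamma_0^2}\,Q\le\frac Q{\gamma_1}.
$$
Since (21) is a matrix inequality, this holds for all $\omega$ at once. Thus $G^{(1)}\succeq\gamma_1I_r\otimes\operatorname{diag}(G^{(0)},NZ^2I)$, where $G^{(0)}=\lambda I+\sum_{t\le N}a_ta_t^\top$.

The same argument applies to the predictable signal $\mathcal L^ia$ on the times $i+1,\dots,N+i$, and gives $G^{(i+1)}\succeq\gamma_1I_r\otimes\operatorname{diag}(G^{(i)},NZ^2I)$ for $i<l$. As $\gamma_1\le1$, the claim follows by induction. Inequality (21) has been used $2l$ times. ∎
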